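# A short proof of an existence theorem for quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aussel, Cotrina and Iusem (J. Convex Anal., 24 (2017), 55–66) proved that a quasi-equilibrium problem on a compact convex subset of $\mathbb R^n$ is solvable under two groups of assumptions. The bifunction is properly quasimonotone, has the upper sign property, and satisfies quasiconvexity and semicontinuity conditions. The constraint map is closed and lower semicontinuous, and its values are convex with nonempty interior. Their proof combines Ky Fan's intersection lemma, a stability analysis and Kakutani's theorem, while a later proof rests on Michael's selection theorem.

We show that a single application of Ky Fan's lemma is enough, and that quasiconvexity is not needed. A variant of the argument allows constraint sets with empty interior, provided that proper quasimonotonicity and the closedness conditions on the bifunction hold on all of $\mathbb R^n$.

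## 1 Introduction

Let $C$ be a nonempty compact convex subset of $\mathbb R^n$, $K:C\to 2^C$ a set-valued map and $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ a bifunction. The quasi-equilibrium problem is

$$(QEP)\qquad \text{find } x\in K(x) \text{ such that } f(x,y)\ge 0\quad \forall y\in K(x),$$

and its Minty counterpart is

$$(QMEP)\qquad \text{find } x\in K(x) \text{ such that } f(y,x)\le 0\quad \forall y\in K(x).$$

Their solution sets are written $QEP(f,K)$ and $QMEP(f,K)$. Quasi-variational inequalities and generalized Nash games are the standard sources of such problems.

Our subject is the existence theorem of Aussel, Cotrina and Iusem [1] (Theorem 4.1 of the preprint, Theorem 4.5 of the journal version), restated below as Corollary 3.1. Its original proof freezes the constraint set and solves each frozen Minty problem by Ky Fan's lemma. It then shows that the solution sets are convex and, using two results on the convergence of convex sets, that the solution map is closed. Kakutani's theorem completes the argument. Cotrina and Svensson [7, Theorem 5.1] follow the same plan under different hypotheses.

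The shortest earlier proof known to us is due to Cotrina, Hantoute and Svensson [6, Theorem 3.1 and Corollary 3.3], and builds on work of Cubiotti [9] and of Cotrina and Zúñiga [8]. One proves that the map $x\mapsto\{y\in K(x): f(y,x)>0\}$ is lower semicontinuous on the fixed point set of $K$. One then checks that this property survives taking convex hulls and gluing with $K$ outside that set. Finally, one applies a fixed point theorem derived from Michael's selection theorem [12] for maps whose convex values need not be closed.

The proof given here uses no solution map, no selection and no further fixed point theorem. We write $QMEP(f,K)$ as the intersection of one explicit family of closed subsets of $C$, and apply Ky Fan's lemma to that family. This is the lemma that [1] already needs when the constraint set is fixed. The only other tools are two textbook facts about convex sets.

Merging the fixed point condition and the equilibrium condition into one map is a classical device when the sets $\{x: y\in K(x)\}$ are open. See Yannelis and Prabhakar [16] and, for KKM methods in quasi-equilibrium problems, Hai and Khanh [11]. These sets need not be open under the hypotheses of [1]. Our observation is that the device applies to $\operatorname{int}K$ in place of $K$, and that this already gives the whole theorem. The contribution is the proof: the slightly weaker hypotheses of Theorem 3.1 are also within reach of the method of [6].

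Section 2 collects the definitions and the classical tools. Section 3 contains the complete proof. Section 4, which is not needed for the theorem of [1], treats constraint sets with empty interior.

## 2 Preliminaries

Throughout, $n\ge1$, the space $\mathbb R^n$ has its Euclidean structure, and $C\subset\mathbb R^n$ is nonempty, compact and convex. We write $\operatorname{co}A$ and $\operatorname{int}A$ for the convex hull and the interior of a set $A$, and put $\operatorname{Fix}K=\{x\in C: x\in K(x)\}$.

A map $K:C\to2^C$ with nonempty values is

- *closed* if its graph is closed;
- *lower semicontinuous* if, whenever $x_k\to x$ in $C$ and $z\in K(x)$, there are points $z_k\in K(x_k)$ with $z_k\to z$.

Given a closed convex set $D\subset\mathbb R^n$, we say that the bifunction $f$

- is *properly quasimonotone* on $D$ if, for all $y_1,\dots,y_m\in D$ and all $x\in\operatorname{co}\{y_1,\dots,y_m\}$, some index $i$ satisfies $f(y_i,x)\le0$;
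- has the *upper sign property* on $D$ if, for all $x,y\in D$,
$$\big(f((1-t)x+ty,\,x)\le0\quad\forall t\in\,]0,1[\,\big)\ \Rightarrow\ f(x,y)\ge0;$$
- is *separately closed* on $D$ if, for every $z\in D$, the sets $\{x\in D: f(z,x)\le0\}$ and $\{y\in D: f(y,z)\le0\}$ are closed.

We use two elementary properties of a convex set $A\subset\mathbb R^n$ (see [13, Sections 6 and 11]):

$(C_1)$ if $y\notin\operatorname{int}A$, there is a unit vector $p$ such that $\langle p,z-y\rangle\le0$ for all $z\in A$;

$(C_2)$ if $\operatorname{int}A\ne\emptyset$, then $\operatorname{int}A$ is dense in $A$.

The only other result taken from the literature is Ky Fan's lemma.

**Lemma 2.1** ([10]). *For each $y\in C$, let $G(y)$ be a closed subset of $C$. Suppose that $G$ is a KKM map, that is,*
$$\operatorname{co}\{y_1,\dots,y_m\}\subset G(y_1)\cup\dots\cup G(y_m)\qquad\text{for all } y_1,\dots,y_m\in C.$$
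*Then $\bigcap_{y\in C}G(y)\neq\emptyset$.*

## 3 Existence of quasi-equilibria

The following fact is well known (compare [14, Theorem 5.9]), and a form of it is used in [1]. We give a direct proof.

**Lemma 3.1.** *If $K:C\to2^C$ is lower semicontinuous with nonempty convex values, then the set $\{x\in C: y\notin\operatorname{int}K(x)\}$ is closed for every $y\in C$.*

*Proof.* Let $x_k\to x$ in $C$, with $y\notin\operatorname{int}K(x_k)$. By $(C_1)$ there are unit vectors $p_k$ such that $\langle p_k,z-y\rangle\le0$ for all $z\in K(x_k)$. Along a subsequence, $p_k$ tends to a unit vector $p$. Every $z\in K(x)$ is a limit of points $z_k\in K(x_k)$, so $\langle p,z-y\rangle\le0$. Thus $K(x)$ lies in a half-space whose boundary contains $y$, and $y\notin\operatorname{int}K(x)$. □

**Theorem 3.1.** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and assume that*

i) *$K:C\to2^C$ is lower semicontinuous, its values are convex with nonempty interior, and $\operatorname{Fix}K$ is closed;*

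ii) *$f$ is properly quasimonotone and separately closed on $C$.*

*Then $QMEP(f,K)\ne\emptyset$. If $f$ also has the upper sign property on $C$, then $QEP(f,K)\ne\emptyset$.*

*Proof.* For $y\in C$, set
$$G(y)=\{x\in C:\ y\notin\operatorname{int}K(x)\}\ \cup\ \{x\in\operatorname{Fix}K:\ f(y,x)\le0\}.$$
The first set is closed by Lemma 3.1 and the second by hypothesis, so $G(y)$ is closed.

To see that $G$ is a KKM map, let $y_1,\dots,y_m\in C$ and $x\in\operatorname{co}\{y_1,\dots,y_m\}$. If some $y_i$ lies outside $\operatorname{int}K(x)$, then $x\in G(y_i)$. Otherwise the convex set $K(x)$ contains every $y_i$, so $x\in\operatorname{Fix}K$. Proper quasimonotonicity gives an index $i$ with $f(y_i,x)\le0$, and again $x\in G(y_i)$.

By Lemma 2.1, some point $\bar x$ belongs to every $G(y)$. For each $y$ in the nonempty set $\operatorname{int}K(\bar x)$, this means that
$$\bar x\in K(\bar x)\quad\text{and}\quad f(y,\bar x)\le0 .$$
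Since $\{y\in C: f(y,\bar x)\le0\}$ is closed, $(C_2)$ extends the inequality to all $y\in K(\bar x)$. Hence $\bar x\in QMEP(f,K)$.

Finally, for $y\in K(\bar x)$ and $t\in\,]0,1[$, the point $(1-t)\bar x+ty$ lies in $K(\bar x)$, so $f((1-t)\bar x+ty,\bar x)\le0$. The upper sign property, when assumed, yields $f(\bar x,y)\ge0$. □

The theorem of Aussel, Cotrina and Iusem is a special case.

**Corollary 3.1** ([1]). *Let $C\subset\mathbb R^n$ be nonempty, compact and convex. Assume that*

i) *$K:C\to2^C$ is closed and lower semicontinuous, and its values are convex with nonempty interior;*

ii) *$f$ has the upper sign property on $C$;*

iii) *one of the following implications holds for all points and sequences in $\mathbb R^n$:*

$$\text{(a)}\qquad y_k\to y,\quad \liminf_k f(y_k,x)\le0\ \Rightarrow\ f(y,x)\le0,$$

$$\text{(b)}\qquad x_k\to x,\quad y_k\to y,\quad \liminf_k f(y_k,x_k)\le0\ \Rightarrow\ f(y,x)\le0;$$

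iv) *$f$ is properly quasimonotone, and each $f(x,\cdot)$ is lower semicontinuous and semistrictly quasiconvex.*

*Then $QEP(f,K)\neq\emptyset$.*

*Proof.* The set $\operatorname{Fix}K$ is closed because $K$ is closed. Taking $x_k=x$ shows that (b) implies (a). Condition (a) and the lower semicontinuity in iv) make $f$ separately closed on $C$. Theorem 3.1 now applies. □

**Remark 3.1.** Semistrict quasiconvexity was not used. In [1] it serves to make the solution sets of the frozen problems convex, as Kakutani's theorem requires. Ky Fan's lemma asks for no convexity of the sets $G(y)$. Note also that only the values of $f$ on $C\times C$ enter the proof.

## 4 Constraint sets with empty interior

In the preprint version of [1], the interiority condition appears in i) and is repeated in alternative (a), but not in (b). It is therefore natural to ask whether it can be removed. It can, under either alternative, when the hypotheses on $f$ are imposed on the whole space.

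One application of Lemma 2.1 again suffices. We combine two known ideas. The first is exact penalization by the distance function [5, Proposition 2.4.3]. The second is the use of unit normals to sublevel sets or preferred sets [2, 3, 15]. A related result for (QEP), with convexity assumptions in place of generalized monotonicity, is obtained in [4, Theorem 3.2] through Michael's theorem.

**Theorem 4.1.** *Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and assume that*

i) *$K:C\to2^C$ is closed and lower semicontinuous, with nonempty convex values;*

ii) *$f$ is properly quasimonotone and separately closed on $\mathbb R^n$.*

*Then $QMEP(f,K)\ne\emptyset$. If $f$ also has the upper sign property on $C$, then $QEP(f,K)\ne\emptyset$.*

*Proof.* For $x\in C$, let $P(x)=\{z\in\mathbb R^n: f(z,x)>0\}$. Proper quasimonotonicity gives $x\notin\operatorname{co}P(x)$. By $(C_1)$, after a change of sign, the set
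$$N(x)=\{p\in\mathbb R^n:\ \|p\|=1,\ \ \langle p,z-x\rangle\ge0\ \ \forall z\in P(x)\}$$
is nonempty. For $y\in C$, let $H(y)$ be the set of those $x\in C$ for which some $p\in N(x)$ satisfies
$$\langle p,y-x\rangle+2\operatorname{dist}(x,K(x))\le2\operatorname{dist}(y,K(x)).\tag{1}$$

We first check that $H(y)$ is closed. Let $x_k\in H(y)$ tend to $x$, and let $p_k\in N(x_k)$ be the corresponding vectors. Let $w_k$ be the point of $K(x_k)$ nearest to $x_k$. Along a subsequence, $p_k\to p$ and $w_k\to w$, where $w\in K(x)$ because $K$ is closed. By separate closedness, each $z\in P(x)$ lies in $P(x_k)$ for large $k$, so $p\in N(x)$. Let $v$ be the point of $K(x)$ nearest to $y$, and choose $v_k\in K(x_k)$ with $v_k\to v$. Then
$$\langle p_k,y-x_k\rangle+2\|x_k-w_k\|\le2\|y-v_k\|.$$
Passing to the limit and using $\operatorname{dist}(x,K(x))\le\|x-w\|$, we obtain (1).

Next, let $x\in\operatorname{co}\{y_1,\dots,y_m\}$ with $y_i\in C$, and take any $p\in N(x)$. The function $y\mapsto2\operatorname{dist}(y,K(x))-\langle p,y-x\rangle$ is convex, so its value at some $y_i$ is at least its value at $x$. This is inequality (1) for $y=y_i$. Hence $H$ is a KKM map, and Lemma 2.1 provides a point $\bar x\in\bigcap_{y\in C}H(y)$.

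For every $y\in K(\bar x)$, there is therefore some $p\in N(\bar x)$ with
$$2\operatorname{dist}(\bar x,K(\bar x))\le\langle p,\bar x-y\rangle .\tag{2}$$
When $y$ is the point of $K(\bar x)$ nearest to $\bar x$, the right-hand side is at most $\operatorname{dist}(\bar x,K(\bar x))$. This distance must then vanish, so $\bar x\in K(\bar x)$.

Now let $y\in K(\bar x)$ be arbitrary, with $p$ as in (2). For every $t>0$ we have $\langle p,y-tp-\bar x\rangle\le-t<0$, so $y-tp\notin P(\bar x)$, that is, $f(y-tp,\bar x)\le0$. Letting $t\to0$ and using separate closedness gives $f(y,\bar x)\le0$. Thus $\bar x\in QMEP(f,K)$. The last assertion follows as in the proof of Theorem 3.1. □
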